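\documentclass{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\overline{\cR}}
\newcommand{\dE}{\mathrm{dim}_{\mathrm{E}}}
\newcommand{\algo}{\mathscr{A}}
\newcommand{\argmin}{\operatorname{argmin}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
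\newtheorem{assumption}{Assumption}

\title{Why Does RLHF Reduce to Standard RL?\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Reinforcement learning from human feedback (RLHF) replaces rewards by noisy comparisons. Wang, Liu and Jin (2023) proved that their Preference-to-Reward interface turns any robust reward-based algorithm into a preference-based one, with the same sample complexity and with a number of comparisons controlled by the eluder dimension of the reward class. This note gives a shorter proof of that theorem for the same interface and parameters. The original analysis bounds the number of queries by a probabilistic argument that is entangled with the accuracy of the labels. We observe that (1) by one triangle inequality, the query bound holds on \emph{every} run, whatever the evaluator answers; (2) with this bound in hand, Hoeffding's inequality and one union bound make all labels accurate. The same argument, with a moment bound in place of the union bound, removes the logarithm of the dimension from the query complexity.
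\end{abstract}

\section{Introduction}

Most guarantees in reinforcement learning (RL) assume that the agent sees a numerical reward. In reinforcement learning from human feedback (RLHF), the agent can only ask an evaluator which of two trajectories is better \citep{christiano2017deep}. The answers are noisy and expensive, and they reveal the reward only up to an additive constant.

\citet{wang2023rlhf} showed that, when preferences come from an underlying utility, the existing theory can nevertheless be reused. Their Preference-to-Reward (P2R) interface supplies reward labels to an arbitrary RL algorithm and consults the evaluator only when it is unsure of a label. Their main theorem says that if the algorithm tolerates reward errors of size $g$, then $\tO(d^2/(\alpha^2g^2))$ comparisons suffice, however long the algorithm runs. Here $d$ is an eluder dimension and $\alpha$ is a lower bound on the slope of the link function.

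The theorem rests on two facts: the interface queries few trajectories, and its labels are accurate. In the original proof each fact draws on the other. The count uses the accuracy of earlier labels, while a union bound over those labels needs the count. This suggests a question:
\begin{center}
\textbf{Can the queries be counted without knowing that any answer is accurate?}
\end{center}

They can, and the proof then runs in one direction.
\begin{itemize}
\item We prove the P2R theorem in full (Theorem~\ref{thm:main}). The confidence set of P2R is a ball whose diameter is below the threshold that triggers a query. The queried trajectories therefore form an eluder sequence wherever the center of the ball lies. It only remains to check that the true reward is in the last ball. The whole proof is in Appendix~\ref{app:main}, and the only outside result it uses is Hoeffding's inequality.
\item The argument gives slightly more. The query bound holds surely, even if the reward class or the preference model is wrong. In addition, the factor $d^2\ln(d/\delta)$ can be lowered to $d^2+d\ln(1/\delta)$ (Proposition~\ref{prop:nolog}).
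\end{itemize}

\subsection{Related work}

\textbf{Reductions for preference-based RL.}
The interface and the theorem are due to \citet[Algorithm 1 and Theorem 4]{wang2023rlhf}; we use the numbering of the arXiv version. Their Appendix B.3 is the only earlier proof that we know of, and Section~\ref{sec:p2r} compares it with ours. A reduction from dueling bandits to ordinary bandits was given earlier by \citet{ailon2014reducing}. For preferences with no underlying utility, \citet{wang2023rlhf} give a separate two-player reduction, and \citet{swamy2024minimaximalist} show that a single learner playing against itself is enough. That setting is not treated here.

\textbf{Eluder dimension.}
The eluder dimension was introduced by \citet{russo2013eluder}. The device behind our count is also theirs: to bound the number of rounds in which a confidence set is wide, they compare two of its members by the triangle inequality through its center. See \citet{foster2023foundations} for an exposition of such width bounds, including the case of small radius. Our contribution is to notice that this device applies to P2R as it stands, with the vector of noisy labels as the center, and that it removes the circular part of the analysis.

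\textbf{Learning with selective queries.}
P2R can be viewed as a learner in the ``knows what it knows'' model of \citet{li2008knows}, which must either predict accurately or ask for a label. In noiseless linear regression, such a learner asks only about linearly independent inputs, and our count is the eluder analogue of that argument. \citet{kong2022provably} use the eluder dimension for active reward learning, and \citet{sekhari2023contextual} and \citet{wu2024making} use it to bound preference queries. These works analyze their own algorithms and do not prove the black-box guarantee considered here.

\section{Preliminaries}

An agent interacts with an episodic MDP of horizon $H$ and observes no rewards. A \emph{sample} is one episode, and a \emph{query} is one comparison made by the evaluator. We write $\cX$ for the set of trajectories.

\subsection{Utility-based preferences}

An unknown function $r^\star:\cX\to[0,H]$ gives each policy $\pi$ the value $\E_{\tau\sim\pi}[r^\star(\tau)]$. A policy is \emph{$\epsilon$-optimal} if its value is within $\epsilon$ of the best value. The evaluator is described by a known link function $\sigma:[-H,H]\to[0,1]$.

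\begin{definition}[Comparison oracle]
Given two trajectories $\tau,\tau'$ that the agent has generated, the oracle returns a fresh Bernoulli variable with mean $\sigma(r^\star(\tau)-r^\star(\tau'))$.
\end{definition}

Everything below also covers comparisons of state-action pairs. In that case $\cX$ is the set of such pairs, $\tau$ denotes a pair, and the value of $\pi$ is $\E_\pi[\sum_{h=1}^H r^\star(s_h,a_h)]$. In both cases, adding a constant to $r^\star$ does not change which policies are $\epsilon$-optimal.

We use the inequality of \citet{hoeffding1963probability} in the following form. If $\bar o$ is the average of $m$ independent Bernoulli variables with mean $p$, then
\begin{equation}\label{eq:hoeffding}
\Pr\big[\,|\bar o-p|>t\,\big]\le 2e^{-2mt^2}\qquad\text{for all }t\ge0.
\end{equation}

\subsection{Function approximation}

\begin{definition}[Eluder dimension]\label{def:eluder}
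Let $\cG$ be a class of real functions on $\cX$. Call $x_1,\dots,x_n\in\cX$ an \emph{eluder sequence at scale $\epsilon'$} if for every $k\le n$ there are $f,f'\in\cG$ with
\[
\Big(\sum_{j<k}\big(f(x_j)-f'(x_j)\big)^2\Big)^{1/2}\le\epsilon'
\qquad\text{and}\qquad
|f(x_k)-f'(x_k)|\ge\epsilon'.
\]
Then $\dE(\cG,\epsilon)$ is the greatest length of an eluder sequence at any scale $\epsilon'\ge\epsilon$.
\end{definition}

The agent is given a class $\cR$ of functions $\cX\to[0,H]$, which may be infinite. Its shifts form the class $\bR:=\{r+c: r\in\cR,\ c\in[-H,0]\}$.

\begin{assumption}[Realizability]\label{asp:real}
The class $\cR$ contains $r^\star$.
\end{assumption}

\section{Utility-based RLHF}

This section recalls the interface, states its guarantee, and explains where the new proof departs from the old one.

\subsection{The preference-to-reward interface}
\label{sec:p2r}

Algorithm~\ref{alg:p2r} measures all rewards relative to a reference trajectory $\tau_0$ and keeps a confidence set $\cB\subseteq\cR$. If the members of $\cB$ nearly agree on a trajectory, any one of them supplies the label. Otherwise the label is estimated from a \emph{batch} of $m$ comparisons with $\tau_0$.\footnote{The original description does not say what happens if $\cB$ becomes empty. For definiteness, every new trajectory then receives the label $0$ without a query. This can occur only on the failure event in Theorem~\ref{thm:main}.}

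\begin{algorithm}[t]
\caption{The P2R interface of \citet{wang2023rlhf}, with parameters $\epsilon_0,\beta,m$}
\label{alg:p2r}
\begin{algorithmic}[1]
\STATE $\cB\gets\cR$, $\cD\gets\emptyset$; draw $\tau_0$ from the random policy
\STATE \textbf{Whenever the RL algorithm asks for the reward of $\tau$:}
\IF{$\tau$ has no stored label}
  \STATE $w\gets\sup_{r,r'\in\cB}\,\big[(r(\tau)-r(\tau_0))-(r'(\tau)-r'(\tau_0))\big]$
  \IF{$w<2\epsilon_0$}
    \STATE Pick any $r\in\cB$ and store $\hat r(\tau)\gets r(\tau)-r(\tau_0)$
  \ELSE
    \STATE Let $\bar o$ be the average of $m$ oracle answers on $(\tau,\tau_0)$
    \STATE Store $\hat r(\tau)\gets\argmin_{x\in[-H,H]}|\sigma(x)-\bar o|$ and add $\tau$ to $\cD$
    \STATE $\cB\gets\big\{r\in\cB:\ \sum_{\tau'\in\cD}\big(r(\tau')-r(\tau_0)-\hat r(\tau')\big)^2\le\beta\big\}$
  \ENDIF
\ENDIF
\STATE Return $\hat r(\tau)$
\end{algorithmic}
\end{algorithm}

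The labels are only approximate, so the RL algorithm must tolerate small errors.

\begin{definition}[Robustness]\label{def:robust}
An RL algorithm $\algo$ is \emph{$g(\epsilon)$-robust with sample complexity $\cC(\epsilon,\delta)$} if the following holds whenever every reward it receives is within $g(\epsilon)$ of the true one: with probability at least $1-\delta$, it returns an $\epsilon$-optimal policy after at most $\cC(\epsilon,\delta)$ samples.
\end{definition}

We read this definition as the original proof uses it. First, the true reward may be a shift $r^\star+c$ with $c\in[-H,0]$, because comparisons cannot detect $c$. Second, the errors may depend on the history of the run, as those of P2R do. Lemma~\ref{lem:oblivious} below shows that no proof can do without the second convention.

\paragraph{Theoretical analysis of P2R.}
We need one condition on the link function. The original statement also assumes $\sigma(0)=1/2$, which will not be used.

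\begin{assumption}\label{asp:link}
The function $\sigma$ is differentiable, with $\sigma'\ge\alpha>0$ on $[-H,H]$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let $\algo$ be $g(\epsilon)$-robust with sample complexity $\cC(\epsilon,\delta)$, where $\delta\in(0,1)$. Run $\algo$ with Algorithm~\ref{alg:p2r}, where\footnote{We take $1\le d<\infty$. If $d=0$, Step 1 of the proof shows that no query is made, and $m$ plays no role.}
\[
\epsilon_0=\frac{g(\epsilon)}{2},\qquad
\beta=\frac{\epsilon_0^2}{4},\qquad
d=\dE(\bR,\epsilon_0),\qquad
m\ge\frac{2d\ln(2d/\delta)}{\alpha^2\epsilon_0^2}.
\]
\begin{enumerate}
\item[(a)] On every run, whatever the oracle answers, there are at most $d$ batches and hence at most $dm$ queries.
\item[(b)] Under Assumptions~\ref{asp:real} and~\ref{asp:link}, with probability at least $1-2\delta$, $\algo$ returns an $\epsilon$-optimal policy after at most $\cC(\epsilon,\delta)$ samples.
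\end{enumerate}
\end{theorem}

With the smallest admissible $m$, the number of queries is
\[
\cO\!\left(\frac{d^2\ln(2d/\delta)}{\alpha^2g(\epsilon)^2}\right)
=\tO\!\left(\frac{d^2}{\alpha^2g(\epsilon)^2}\right).
\]
Theorem~\ref{thm:main} thus contains Theorem 4 of \citet{wang2023rlhf}. As in that statement, the one episode that produces $\tau_0$ is not counted.

The proof is given in Appendix~\ref{app:main}. Its key step is that each member of $\cB$ is within Euclidean distance $\sqrt\beta=\epsilon_0/2$ of the labels on $\cD$, so any two members are within $\epsilon_0$ of each other on $\cD$. A batch is requested only when two members differ by more than $\epsilon_0$ at the new trajectory. These are the two conditions in Definition~\ref{def:eluder}.

\paragraph{Comparison with the original proof.}
\citet{wang2023rlhf} use four high-probability lemmas (B.5--B.8), of which the count, Lemma B.6, does most of the work. It builds an eluder sequence by comparing a member of the confidence set with $r^\star$. At that stage $r^\star$ is not yet known to be in the set, and the number of labels is not yet known to be bounded. The lemma therefore truncates the run at $2d$ batches and applies concentration to the truncated run. It then expands a sum of squares, bounds the cross term by Cauchy--Schwarz, and concludes that the truncation was never reached.

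Comparing the two disagreeing members with each other makes all of this unnecessary. The count no longer involves $r^\star$, $\sigma$, $m$ or $\delta$, and the accuracy of the whole run follows from a single event. We keep the two other ideas of the original: Hoeffding's inequality controls the queried labels, and the presence of $r^\star$ in $\cB$ controls the rest.

\paragraph{History-dependent errors.}
The next lemma plays no part in the proof of Theorem~\ref{thm:main}. It confirms that our reading of Definition~\ref{def:robust} is forced, and it is proved in Appendix~\ref{app:oblivious}.

\begin{lemma}\label{lem:oblivious}
If robustness is required only against an error function fixed before the run, then the conclusion of Theorem~\ref{thm:main}(b) can fail, however large $m$ is.
\end{lemma}

\subsection{Improved query complexity}

The proof uses only the sum of the squared errors of the queried labels. Bounding this sum directly, instead of term by term, saves a logarithm.

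\begin{proposition}\label{prop:nolog}
Theorem~\ref{thm:main} also holds for every $m\ge 4\big(d\ln3+\ln(1/\delta)\big)/(\alpha^2\epsilon_0^2)$. In particular,
\[
\cO\!\left(\frac{d^2+d\ln(1/\delta)}{\alpha^2g(\epsilon)^2}\right)
\]
queries suffice.
\end{proposition}

The proof is in Appendix~\ref{app:nolog}.

\section{Conclusion}

The P2R theorem separates into a deterministic statement and a statistical one. A confidence set of small diameter can be wide at no more than $d$ successive queried trajectories, and $d$ empirical means can be estimated simultaneously. Proving the two in this order gives a shorter argument and a query bound that survives misspecification.

Two questions are not addressed here.
\begin{enumerate}
\item One factor of $d$ in the query bound counts batches, and the other pays for their precision. Can a different black-box reduction avoid the second factor?
\item Is there an interface with the same query complexity that needs robustness only against errors fixed in advance? By Lemma~\ref{lem:oblivious}, it would have to differ from P2R.
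\end{enumerate}

\newpage
\appendix

\section{Proofs for P2R}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Condition on $\tau_0$. Put $\cF:=\{r-r(\tau_0):r\in\cR\}\subseteq\bR$ and $f^\star:=r^\star-r^\star(\tau_0)$. Let $\tau_1,\tau_2,\dots$ be the trajectories for which a batch is requested, let $K$ be their number, and write $\|u\|_k^2:=\sum_{j=1}^k u(\tau_j)^2$. These seminorms are nondecreasing in $k$. After $k$ batches, the functions $r-r(\tau_0)$ with $r\in\cB$ therefore form the ball
\[
B_k:=\big\{f\in\cF:\ \|f-\hat r\|_k\le\epsilon_0/2\big\},
\qquad\text{and}\qquad \cF=B_0\supseteq B_1\supseteq\cdots.
\]

\emph{Step 1: $K\le d$ on every run.}
Since a batch was requested for $\tau_k$, some $f,f'\in B_{k-1}$ satisfy $|f(\tau_k)-f'(\tau_k)|>\epsilon_0$. They also satisfy
\[
\|f-f'\|_{k-1}\le\|f-\hat r\|_{k-1}+\|f'-\hat r\|_{k-1}\le\epsilon_0.
\]
So $\tau_1,\tau_2,\dots$ is an eluder sequence for $\bR$ at scale $\epsilon_0$. Hence $K\le d$, which is (a).

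\medskip
\emph{Step 2: $f^\star\in B_K$ with probability at least $1-\delta$.}
Let $\bar o_k$ be the average of batch $k$, and let $p_k:=\sigma(f^\star(\tau_k))$. The interval $\sigma([-H,H])$ contains $p_k$, and $\sigma(\hat r(\tau_k))$ is the point of this interval nearest to $\bar o_k$. Together with Assumption~\ref{asp:link}, this gives
\begin{equation}\label{eq:link}
\alpha\,|\hat r(\tau_k)-f^\star(\tau_k)|\le|\sigma(\hat r(\tau_k))-p_k|\le|\bar o_k-p_k|.
\end{equation}
Apply \eqref{eq:hoeffding} conditionally on the history up to the start of batch $k$. The probability that this batch occurs and has $|\bar o_k-p_k|>\alpha\epsilon_0/(2\sqrt d)$ is at most $2e^{-m\alpha^2\epsilon_0^2/(2d)}\le\delta/d$. By Step 1, a union bound over $k\le d$ covers all batches. So with probability at least $1-\delta$,
\[
\|f^\star-\hat r\|_K^2\le K\cdot\frac{\epsilon_0^2}{4d}\le\frac{\epsilon_0^2}{4}.
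\]
Since $f^\star\in\cF$ by Assumption~\ref{asp:real}, this says that $f^\star\in B_K$.

\medskip
\emph{Step 3: conclusion.}
If $f^\star\in B_K$, then every label is within $2\epsilon_0=g(\epsilon)$ of $f^\star$. Indeed, a queried label has error at most $\|f^\star-\hat r\|_K\le\epsilon_0/2$. Any other label is $f(\tau)$ for some $f$ in a ball $B_k\ni f^\star$ whose members differ at $\tau$ by less than $2\epsilon_0$.

Now consider a second run with the same randomness, in which each label is clipped to $[f^\star(\tau)-g(\epsilon),\,f^\star(\tau)+g(\epsilon)]$ before it reaches $\algo$. By Definition~\ref{def:robust}, with probability at least $1-\delta$ this run uses at most $\cC(\epsilon,\delta)$ samples and returns a policy that is $\epsilon$-optimal for $f^\star$, and hence for $r^\star$. When $f^\star\in B_K$ in the real run, clipping changes nothing and the two runs coincide. The real run therefore fails with probability at most $2\delta$, which is (b).
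\end{proof}

\subsection{Proof of Proposition~\ref{prop:nolog}}
\label{app:nolog}

\begin{proof}
Only Step 2 depends on $m$. For $k\le d$, set $Z_k:=m(\bar o_k-p_k)^2$ if batch $k$ occurs, and $Z_k:=0$ otherwise. Let $\cH_k$ be the history up to the start of batch $k$, or the whole run if there is no such batch. By \eqref{eq:hoeffding}, $\Pr[Z_k>t\mid\cH_k]\le2e^{-2t}$, so
\[
\E\big[e^{Z_k}\mid\cH_k\big]=1+\int_0^\infty e^t\,\Pr[Z_k>t\mid\cH_k]\,\mathrm{d}t\le3.
\]
Since $\cH_k$ determines $Z_1,\dots,Z_{k-1}$, it follows that $\E[e^{Z_1+\dots+Z_d}]\le3^d$. By \eqref{eq:link} and $K\le d$, we have $m\alpha^2\|f^\star-\hat r\|_K^2\le Z_1+\dots+Z_d$. Markov's inequality now gives
\[
\Pr[f^\star\notin B_K]\le3^d\,e^{-m\alpha^2\epsilon_0^2/4}\le\delta.\qedhere
\]
\end{proof}

\section{Proof of the Impossibility Result}
\label{app:oblivious}

\begin{proof}[Proof of Lemma~\ref{lem:oblivious}]
Fix $\delta<1/3$, $\epsilon=1/4$ and $g(\epsilon)=1/8$, and let $\sigma(x)=1/(1+e^{-x})$. Take $H=1$, one state, and two groups of $N=\lceil2/\delta\rceil$ actions each. The class $\cR$ consists of the two functions that equal $1/2$ on one group and $0$ on the other. If all labels are within $1/8$ of a shift of $r^\star$, then an action with the largest label is optimal, and an action with the smallest label is not $\epsilon$-optimal.

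Call an action an \emph{outlier} if the other actions of its group all share one label, different from its own. As $N\ge3$, each group has at most one outlier. The algorithm $\algo$ first plays one uniformly random action from each group, and then plays all remaining actions. If either of the first two actions is an outlier, it returns an action with the smallest label. Otherwise it returns one with the largest label. When the errors are fixed in advance, so are the outliers, and $\algo$ fails with probability at most $2/N\le\delta$. Thus $\algo$ is robust in the weaker sense.

Now run $\algo$ with Algorithm~\ref{alg:p2r}, in the notation of Appendix~\ref{app:main}. The two members of $\cF$ vanish on the group of $\tau_0$, and they equal $1/2$ and $-1/2$ on the other group. The first action $a$ played from that other group therefore triggers a batch. Steps 1 and 2 use no property of $\algo$, so $f^\star\in B_K$ with probability at least $1-\delta$. On this event all labels are within $1/8$ of $f^\star$, and $B_1=\{f^\star\}$. Every later action in the group of $a$ thus receives the exact label $f^\star(a)=\pm1/2$. But $\hat r(a)=f^\star(a)$ would force $\bar o_1=\sigma(\pm1/2)$, which is impossible because $\bar o_1$ is rational and $\sigma(\pm1/2)$ is not. So $a$ is an outlier and $\algo$ fails. Its success probability is at most $\delta<1-2\delta$.
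\end{proof}

\end{document}
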